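# Exact minimax estimation of high-dimensional vector autoregression with sparse Tucker factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zheng, Lian and Li model the transition tensor of an $N$-dimensional vector autoregression of order $P$ by a Tucker decomposition with ranks $r_i$ and $s_i$-sparse loading vectors. Their bound on the squared error is of order $s_1s_2s_3\log(N^2P)/T$. This paper determines the minimax error of that model, including its leading constant. In the sparse regime, the minimax prediction error is asymptotically
$$\frac{2\sigma^2}{T}\Big\{r_1s_1\log\frac N{s_1}+r_2s_2\log\frac N{s_2}+r_3s_3\log\frac P{s_3}\Big\},$$
where $\sigma^2$ bounds the innovation covariance. The minimax squared Frobenius error is this quantity divided by the lower spectral bound of the process. The upper bound is non-asymptotic, holds for sub-Gaussian innovations and adapts to the ranks and sparsity levels. It requires no spectral gap and no lower bound on the loadings or the signal. The lower bound persists when the core tensor is known.

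*Keywords*: Exponential weights; High-dimensional time series; Minimax constant; Sparsity; Tucker decomposition.

## 1 Introduction

Large panels of time series are routinely described by the vector autoregressive (VAR) model
$$y_t=A_1y_{t-1}+\cdots+A_Py_{t-P}+\epsilon_t,\qquad y_t\in\mathbb R^N,\quad 1\le t\le T. \tag{1}$$
Its $N^2P$ coefficients often outnumber the observations, so some structure is needed. Basu and Michailidis (2015) studied sparse transition matrices, and Wang and Tsay (2023) obtained minimax rates for sparse and reduced-rank models.

Wang et al. (2022) stack the $A_j$ into an $N\times N\times P$ tensor $A$ with multilinear ranks $(r_1,r_2,r_3)$, whose $i$th factor matrix has $s_i$-sparse columns. Their main result, Theorem 2, concerns the sparse higher-order reduced-rank (SHORR) estimator. For fixed ranks, it bounds both the squared estimation error and the prediction error by a multiple of
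$$s_1s_2s_3\log(N^2P)/T. \tag{2}$$
It assumes Gaussian innovations, known ranks, separated singular values and a lower threshold on the nonzero loadings. The multiplier grows with the spectral condition number of the process. Huang et al. (2024) extended the approach to infinite order, with a parametric lag factor and a penalty that is additive over the other two factors.

Results for independent data indicate that the product in (2) should be a sum. Ahmed et al. (2020) proved an additive sample complexity, up to logarithms, for tensor regression with column-sparse factors. Zhang et al. (2020) found the minimax rate for row-sparse factors. These results leave the constants unspecified.

Exact constants are known for simpler models. The value $2\sigma^2s\log(p/s)$ for a sparse normal mean goes back to Donoho et al. (1992). It was extended to regression with independent isotropic Gaussian covariates by Su and Candès (2016) and Guo et al. (2024). Niles-Weed and Zadik (2020) located the Bayesian recovery threshold for a symmetric sparse rank-one tensor in Gaussian noise. We know of no published minimax constant for the sparse Tucker VAR model, where the parameter space is nonlinear and the regressors are correlated functions of past innovations.

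This paper finds that constant. Put $p_1=p_2=N$, $p_3=P$ and $L=\sum_ir_is_i\log(p_i/s_i)$. The contributions are the following.

(a) We construct an estimator whose prediction error has leading term $2\sigma^2L/T$. The bound holds in finite samples and involves no spectral condition number. None of the four assumptions listed after (2) is needed.

(b) We show that the constant 2 cannot be lowered, for either of the two losses considered by Wang et al. (2022).

(c) We show that a different estimator is necessary. With its prescribed tuning, SHORR can have a squared error as large as the square root of (2).

Section 2 sets up the model. Section 3 gives the estimator and its error bound, and Section 4 treats optimality. Section 5 concludes. The proofs are collected in the Appendix.

## 2 Sparse multilinear low-rank vector autoregression

### 2.1 Notation and parameter space

We identify a tensor $B\in\mathbb R^{N\times N\times P}$ with its mode-1 matricization $(B_1,\dots,B_P)$, and call lag $j$ *active* if $B_j\ne0$. With $x_t=(y_{t-1}^\top,\dots,y_{t-P}^\top)^\top$, model (1) reads $y_t=Ax_t+\epsilon_t$. The data are $y_{1-P},\dots,y_T$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The letters $C,c$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

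For $m=(r_1,r_2,r_3,s_1,s_2,s_3)$ with $1\le r_i,s_i\le p_i$, let $\Theta_m$ be the set of tensors
$$[\![G;U_1,U_2,U_3]\!]=G\times_1U_1\times_2U_2\times_3U_3,\qquad G\in\mathbb R^{r_1\times r_2\times r_3},\quad U_i\in\mathbb R^{p_i\times r_i},$$
in which every column of $U_i$ has at most $s_i$ nonzero entries. No orthogonality is imposed, so $\Theta_m$ contains the parameter space of Wang et al. (2022). Define
$$L_m=\sum_{i=1}^3r_is_i\log\frac{p_i}{s_i},\qquad d_m=r_1r_2r_3+\sum_{i=1}^3r_is_i,\qquad D_m=L_m+d_m,\qquad \ell_m=\min(r_3s_3,P).$$
A tensor in $\Theta_m$ has at most $\ell_m$ active lags.

A *pattern* $J$ assigns a support of size $s_i$ to each column of each $U_i$. There are $\prod_i\binom{p_i}{s_i}^{r_i}\le e^{D_m}$ patterns. The corresponding piece $\Theta_{m,J}$ is the image of a polynomial map of degree four in $d_m$ variables. Note also that
$$\sum_me^{-d_m}\le\Big(\sum_{r,s\ge1}e^{-rs}\Big)^3<1. \tag{3}$$

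### 2.2 Assumptions and loss functions

**Assumption 1** (Stationarity). The matrix $\mathcal A(z)=I_N-\sum_jA_jz^j$ is invertible for $|z|\le1$, and $\{y_t\}$ is the stationary solution of (1).

**Assumption 2** (Sub-Gaussian error). We have $\epsilon_t=\Sigma^{1/2}\xi_t$, where $\Sigma$ is positive definite and $\lambda_{\max}(\Sigma)\le\sigma^2$. The $\xi_t$ are i.i.d. with mean zero and identity covariance, and $\mathbb E\exp(v^\top\xi_t)\le\exp(K^2\|v\|^2/2)$ for all $v$.

Thus $K\ge1$, and Gaussian innovations have $K=1$. The coordinates of $\xi_t$ may be dependent. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathcal A^*(z)\mathcal A(z)$ over $|z|=1$, and put
$$\alpha=\lambda_{\min}(\Sigma)/\mu_{\max},\qquad\beta=\lambda_{\max}(\Sigma)/\mu_{\min},\qquad\kappa=\beta/\alpha.$$
This $\alpha$ is the one in Theorem 2 of Wang et al. (2022).

For $\Gamma=\mathbb Ex_tx_t^\top$ and a finite set $I$ of times, define
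$$\langle B,B'\rangle_\Gamma={\rm tr}(B\Gamma B'^\top),\qquad\langle B,B'\rangle_I=|I|^{-1}\sum_{t\in I}\langle Bx_t,B'x_t\rangle,$$
with associated (semi)norms $\|\cdot\|_\Gamma$ and $\|\cdot\|_I$. We write $\|\cdot\|_T$ when $I=\{1,\dots,T\}$. Then $\|\hat A-A\|_T^2$ is the in-sample prediction error, and $\|\hat A-A\|_\Gamma^2$ is the excess forecast error on an independent trajectory. The spectral density of $\{y_t\}$, multiplied by $2\pi$, has eigenvalues in $[\alpha,\beta]$. Parseval's identity therefore gives
$$\alpha\|B\|_F^2\le\|B\|_\Gamma^2. \tag{4}$$

## 3 High-dimensional estimation

### 3.1 Localized aggregation estimator

The inputs are $\sigma$, $K$, an accuracy level $\delta\in(0,1/4]$ and two caps $\bar D,\bar\ell$. Put
$$\mathfrak M=\{m:D_m\le\bar D,\ \ell_m\le\bar\ell\},\qquad\bar\Theta=\bigcup_{m\in\mathfrak M}\Theta_m,\qquad\mathcal K=\{B-B':B,B'\in\bar\Theta\}.$$
Split the sample into $I_0=\{1,\dots,n_0\}$ and $I_1=\{n_0+1,\dots,T\}$, where $n_0=\lceil\delta T\rceil$. For a large absolute constant $C_1$ and a small one $c_1$, set
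$$\eta=\frac1{(1+\delta)\sigma^2},\qquad b=\frac{c_1\delta\sigma}{K^3},\qquad\zeta=\frac{\delta^2}{K^2},\qquad\rho_m^2=\frac{7C_1K^2\sigma^2D_m}{n_0}.$$
To ensure measurability, points of $\Theta_{m,J}$ in Steps 1 and 2 are taken from a fixed enumerated dense subset.

**Step 1 (pilot).** Choose $\tilde m\in\mathfrak M$ and $\tilde A\in\Theta_{\tilde m}$ that come within $\sigma^2$ of the infimum of
$$\sum_{t\in I_0}\|y_t-Bx_t\|^2+C_1K^2\sigma^2D_m\qquad\text{over } m\in\mathfrak M,\ B\in\Theta_m.$$

**Step 2 (aggregation).** For each $m\in\mathfrak M$ and each pattern $J$, let $\mathcal N_{m,J}$ be a maximal $\sqrt\zeta\rho_m$-separated subset, in $\|\cdot\|_{I_0}$, of
$$\{B\in\Theta_{m,J}:\|B-\tilde A\|_{I_0}\le\rho_m\}.$$
The dictionary is the disjoint union of these finite sets. Give $B\in\mathcal N_{m,J}$ the weight $\pi(B)=e^{-D_m-d_m}/|\mathcal N_{m,J}|$. By (3), the weights sum to at most one.

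Let $\Pi_b$ be the projection onto the centered Euclidean ball of radius $b$. For $t\in I_1$, define
$$f_t(B)=\Pi_b\{(B-\tilde A)x_t\},\qquad\hat f_t=\sum_Bw_t(B)f_t(B),$$
where $w_t$ is the probability vector
$$w_t(B)\propto\pi(B)\exp\Big\{-\frac\eta2\sum_{n_0<j<t}\|y_j-\tilde Ax_j-f_j(B)\|^2\Big\}.$$

**Step 3 (projection).** Define the seminorm
$$\mathcal R(B)=\inf\Big\{\sum_j\|B^{(j)}\|_{I_0}:B=\sum_jB^{(j)},\ B^{(j)}\in\mathcal K\Big\},$$
where the sums are finite. The estimator is $\hat A=\tilde A+\hat B$, where $\hat B$ is the minimizer of least Frobenius norm of
$$\Phi(B)=|I_1|^{-1}\sum_{t\in I_1}\|\hat f_t-Bx_t\|^2+\zeta\mathcal R(B)^2.$$

Step 2 is a progressive mixture in the sense of Yang and Barron (1999), Catoni (2004) and Juditsky et al. (2008). For independent Gaussian regression, Juditsky et al. allow a temperature near $2\sigma^2$ when all candidates are uniformly close to the truth, and this is the origin of the constant 2. The pilot and the clipping bring our unbounded problem into that situation. Aggregation over empirical nets appears in Rakhlin et al. (2017), and $\mathcal R$ is an atomic norm as in Chandrasekaran et al. (2012). With independent data one would finish by averaging the weights over time. Here $w_t$ and $x_t$ are dependent, so Step 3 regresses the forecasts on $x_t$ instead.

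### 3.2 Theoretical properties of the estimator

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $A\in\Theta_m$ for some $m\in\mathfrak M$, and that*
$$T\ge C_0K^{16}\delta^{-7}\kappa\,\bar\ell\,\bar D \tag{5}$$
*for a large absolute constant $C_0$. Then, for $0<u\le D_m$, with probability at least $1-Ce^{-u}$,*
$$\max\big\{\alpha\|\hat A-A\|_F^2,\ \|\hat A-A\|_T^2,\ \|\hat A-A\|_\Gamma^2\big\}\le\frac{\sigma^2}T\Big\{(2+C\delta)L_m+Cd_m\log\frac K\delta+\frac{CK^2u}\delta\Big\}. \tag{6}$$

For fixed $K$ and $\delta$, the bound is $O(\sigma^2D_m/T)$ at all sparsity levels. Since $D_m\ge\log(N^2P)$, the failure probability can be taken as small as $C/(N^2P)$. When $d_m=o(L_m)$ and $u=o(L_m)$, only the first term matters. That term depends on the innovations through their variance and not through $K$.

**Remark 1.** The dynamics enter the prediction bounds only through (5), which is linear in $\kappa$. For fixed ranks and caps of the true order, (5) requires $T\gtrsim\kappa s_3\sum_is_i\log(ep_i/s_i)$. Wang et al. (2022) require $T\gtrsim\nu^{-2}$ up to a logarithm, where $\nu$ bounds the squared nonzero loadings from below. If the sparsity levels are attained, then $\nu^{-2}\ge\max_is_i^2$. For fixed $P$, the required sample size thus falls from quadratic to linear in the sparsity.

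## 4 Minimax optimality

In this section $N$, $P$ and $m$ may depend on $T$, and we drop the subscript from $L_m,d_m,D_m,\ell_m$. Fix $0<\alpha_0<\sigma^2<\beta_0$. Let $\mathcal P_m$ be the set of Gaussian models $(A,\Sigma)$ that satisfy Assumption 1 and
$$A\in\Theta_m,\qquad\lambda_{\max}(\Sigma)\le\sigma^2,\qquad\alpha\ge\alpha_0,\qquad\beta\le\beta_0.$$

**Assumption 3** (Sparse regime). We have $N\ge2$ and, as $T\to\infty$,
$$r_1r_2r_3+\sum_ir_is_i\log(er_i)=o(L),\qquad\ell L=o(T),\qquad P=o(T).$$

The first condition implies $d=o(L)$ and $L\to\infty$. For bounded ranks it holds if $s_i/p_i\to0$ for all $i$, or if $P$ is fixed and $s_1,s_2=o(N)$. The last condition keeps the $P$ initial observations from changing the effective sample size.

**Theorem 2.** *Let Assumption 3 hold, and let $\mathcal L$ be any of the losses $\alpha_0\|\hat A-A\|_F^2$, $\|\hat A-A\|_T^2$ and $\|\hat A-A\|_\Gamma^2$. With the infimum taken over all estimators,*
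$$\inf_{\hat A}\sup_{\mathcal P_m}\mathbb P\Big(\mathcal L>\gamma\,\frac{2\sigma^2L}T\Big)\longrightarrow\begin{cases}0,&\gamma>1,\\1,&0<\gamma<1.\end{cases}$$
*The first limit is attained for all three losses at once by the estimator of Section 3.1.*

**Corollary 1.** *If Assumption 3 holds and $\log T\le L$, then*
$$\inf_{\hat A}\sup_{\mathcal P_m}\mathbb E\|\hat A-A\|_F^2=\{2+o(1)\}\frac{\sigma^2}{\alpha_0T}\sum_{i=1}^3r_is_i\log\frac{p_i}{s_i}.$$

The lower bound in Theorem 2 is proved with weak signals of rank one. The next result shows that the same constant arises for strong signals with a known core. Call $G$ *all-orthogonal* if each of its three matricizations has nonzero, pairwise orthogonal rows.

**Theorem 3.** *Fix the ranks and an all-orthogonal core $G$. Let Assumption 3 hold, with $N\ge2\max(r_1,r_2)$ and $\sum_i\log(p_i/s_i)=o(L)$. Let $g=g_T\in(0,1]$ satisfy $Tg^2/L\to\infty$. Consider the tensors $[\![gG;U_1,U_2,U_3]\!]$ in which $U_i$ has orthonormal $s_i$-sparse columns.*

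*(a) For the loss $\|\hat A-A\|_T^2$, the lower bound of Theorem 2 holds over the stationary Gaussian models with such a tensor, $\Sigma=\sigma^2I_N$, and $\kappa$ bounded by a constant depending on $G$.*

*(b) If $g\to0$, it holds for all three losses over the members of $\mathcal P_m$ with such a tensor.*

The condition on $\sum_i\log(p_i/s_i)$ holds whenever all $s_i\to\infty$. The core may be chosen to satisfy the spectral gap assumption of Wang et al. (2022).

Finally we return to SHORR. For ranks $(1,1,1)$ it minimizes
$$T^{-1}\sum_{t=1}^T\|y_t-[\![G;U_1,U_2,U_3]\!]x_t\|^2+\lambda\|U_1\|_1\|U_2\|_1\|U_3\|_1$$
over scalars $G$ and unit vectors $U_i$. The prescribed $\lambda$ is at least of order $\lambda_0=\sqrt{\log(N^2P)/T}$.

**Proposition 1.** *Let $m=(1,1,1,s,s,1)$ with $4\le s\le N/2$ and $s\lambda_0\le1$. There is a stationary Gaussian model with $A\in\Theta_m$, $\Sigma=I_N$ and $\kappa\le16$ for which the following holds with probability at least $1-C/(N^2P)$. For every $\lambda\ge\lambda_0$, every SHORR solution satisfies*
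$$\|\hat A_{\rm SHORR}-A\|_F^2\ge c\sqrt{s^2\log(N^2P)/T}.$$

**Remark 2.** This example meets the model assumptions of Wang et al. (2022) with $\nu=1/s$. Taking $s\lambda_0\to0$ shows that the constants in their Theorem 2 must depend on a lower bound for the singular values of $A$. The dependence enters through their Lemma 1, whose bound for the factor matrices is not invariant under rescaling of $A$. Theorem 1 is uniform in the signal strength.

## 5 Conclusion and discussion

In the sparse regime, each loading vector in mode $i$ contributes $2\sigma^2s_i\log(p_i/s_i)/T$ to the minimax prediction error. These contributions add up, and serial dependence does not raise them once (5) holds.

Three questions remain. First, our estimator searches over supports, and we make no claim of computational efficiency. The guarantee of Wang et al. (2022) likewise concerns a global solution of a nonconvex problem. Second, the bounds $\sigma$ and $K$ are treated as known. Third, when $d$ is not negligible relative to $L$, Theorem 1 gives a bound of order $D/T$ but does not identify the constant.

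## Appendix A: Proofs of Theorems 1–3

The lemmas used here are stated and proved in Appendix C.

### Proof of Theorem 1

We first define a good event and then follow the three steps of the estimator.

*The good event.* By (3), $\bar\Theta$ has at most $e^{2\bar D}$ pieces. Hence $\mathcal K$ is a union of at most $e^{4\bar D}$ images of polynomial maps of degree four in at most $2\bar D$ variables. A linear combination of two elements of $\mathcal K$ has at most $4\bar\ell$ active lags. Put $k=\lceil\delta^4T/K^8\rceil$ and
$$F_k(B)^2=\max_{I\subset\{1,\dots,T\},\,|I|\le k}\ \sum_{t\in I}\|Bx_t\|^2.$$
Apply Lemma 2 in the norm $\|\cdot\|_\Gamma$, with the tail bounds of Lemma 3. By (5), with probability at least $1-Ce^{-D_m}$,
$$|\langle B,B'\rangle_I-\langle B,B'\rangle_\Gamma|\le\frac\zeta{16}\|B\|_\Gamma\|B'\|_\Gamma\qquad(B,B'\in\mathcal K;\ I=I_0,\ I_1,\ I_0\cup I_1), \tag{7}$$
$$F_k(B)^2\le CK^2(\sqrt{kT}+\kappa\bar\ell\bar D)\|B\|_\Gamma^2\le C\zeta T\|B\|_\Gamma^2\qquad(B\in\mathcal K), \tag{8}$$
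$$\Big|\sum_{t\in I_0}\langle\epsilon_t,Bx_t\rangle\Big|\le CK\sigma\sqrt{n_0(D_m+D_{m'})}\,\|B\|_\Gamma\qquad(m'\in\mathfrak M,\ B\in A-\Theta_{m'}). \tag{9}$$
For (7) and (8) we took $H=4\bar D$. For (9) we took $H=D_m+D_{m'}$ and summed the failure probabilities over $m'$ by (3). By (7), the four squared norms that occur there agree on $\mathcal K$ up to a factor of 2.

*The pilot.* Let $\Delta=A-\tilde A$ and $\rho=\rho_m$. Step 1 gives
$$n_0\|\Delta\|_{I_0}^2+C_1K^2\sigma^2D_{\tilde m}\le2\Big|\sum_{t\in I_0}\langle\epsilon_t,\Delta x_t\rangle\Big|+C_1K^2\sigma^2D_m+\sigma^2.$$
By (7) and (9), the first term on the right is at most $\frac12n_0\|\Delta\|_{I_0}^2+C_1K^2\sigma^2(D_m+D_{\tilde m})$, provided $C_1\ge1$ is large enough. Therefore
$$\|\Delta\|_{I_0}^2\le6C_1K^2\sigma^2D_m/n_0<\rho^2. \tag{10}$$

*The aggregation.* Fix a pattern $J$ with $A\in\Theta_{m,J}$. Let $B^*$ be a point of $\mathcal N_{m,J}$ nearest to $A$ in $\|\cdot\|_{I_0}$, or the first dictionary element if that set is empty. It is determined by the data up to time $n_0$. By (10), maximality and density, $\|B^*-A\|_{I_0}^2\le\zeta\rho^2$. By Lemma 1,
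$$\log\frac1{\pi(B^*)}\le D_m+d_m+2d_m\log\frac C{\sqrt\zeta}\le L_m+Cd_m\log\frac K\delta.$$

Write $\theta_t=\Delta x_t$. Since $\Pi_b$ is nonexpansive,
$$\|f_t(B^*)-\theta_t\|\le\|(B^*-A)x_t\|+\|\theta_t\|\,1(\|\theta_t\|>b).$$
The number of times with $\|\theta_t\|>b$ is at most $2T\rho^2/b^2\le CK^8\delta^{-3}D_m$, which is at most $k$ by (5). Thus (7) and (8) give
$$\sum_{t\in I_1}\|f_t(B^*)-\theta_t\|^2\le C\zeta T\rho^2,\qquad\text{where}\quad\zeta T\rho^2\le7C_1\delta\sigma^2D_m.$$
Put $V=|I_1|^{-1}\sum_{t\in I_1}\|\hat f_t-\theta_t\|^2$, and note that $|I_1|\ge(1-2\delta)T$. By Lemma 4, outside a further event of probability $3e^{-u}$,
$$V+2\zeta\rho^2\le\frac{\sigma^2}T\Big\{(2+C\delta)L_m+Cd_m\log\frac K\delta+\frac{CK^2u}\delta\Big\}. \tag{11}$$

*The projection.* Let $\hat\Delta=\hat A-A=\hat B-\Delta$. The function $\Phi(B)-\|B\|_{I_1}^2$ is convex and $\hat B$ minimizes $\Phi$. Hence $\Phi(\Delta)\ge\Phi(\hat B)+\|\hat\Delta\|_{I_1}^2$. Since $\Delta\in\mathcal K$, we have $\mathcal R(\Delta)\le\rho$, and so
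$$\|\hat\Delta\|_{I_1}^2+\zeta\mathcal R(\hat B)^2\le V+\zeta\rho^2. \tag{12}$$
Write an arbitrary $B$ as a sum of elements of $\mathcal K$ and apply (7) to each pair of terms. This gives
$$\big|\|B\|_I^2-\|B\|_\Gamma^2\big|\le\zeta\mathcal R(B)^2/8$$
for each of the three sets $I$. Combining this with $\mathcal R(\hat\Delta)^2\le2\mathcal R(\hat B)^2+2\rho^2$ and (12),
$$\max\{\|\hat\Delta\|_\Gamma^2,\|\hat\Delta\|_T^2\}\le\|\hat\Delta\|_{I_1}^2+\frac\zeta4\mathcal R(\hat\Delta)^2\le V+2\zeta\rho^2.$$
Now (6) follows from (4) and (11). ∎

### Proof of Theorem 2

For $\gamma>1$, apply Theorem 1 with $K=1$, $\bar D=D$, $\bar\ell=\ell$, $u=\sqrt L$ and a small fixed $\delta$. Condition (5) eventually holds on all of $\mathcal P_m$, because $\kappa\le\beta_0/\alpha_0$.

For the lower bound we use block triangular models. Let
$$O_1=\{1,\dots,\lfloor N/2\rfloor\},\qquad O_2=\{1,\dots,N\}\setminus O_1,\qquad O_3=\{1,\dots,P\},$$
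so that $|O_i|\ge p_i/3$. Let $\mathcal V$ be the space of tensors supported on $O_1\times O_2\times O_3$. For $0<a\le\sigma^2$, let $\Sigma_a$ be diagonal, with entries $\sigma^2$ on $O_1$ and $a$ on $O_2$. If $A\in\mathcal V$, then all products $A_jA_k$ vanish, so $\mathcal A(z)^{-1}=I_N+\sum_jA_jz^j$. The model $(A,\Sigma_a)$ therefore satisfies Assumption 1, with
$$\alpha\ge\frac a{(1+\vartheta)^2},\qquad\beta\le\sigma^2(1+\vartheta)^2,\qquad\text{where }\vartheta=\sum_j\|A_j\|_{\rm op}. \tag{13}$$

Given $\gamma<1$, fix $a\in(\alpha_0,\sigma^2]$ and $\gamma_1<1$ with $\gamma a/\alpha_0<\gamma_1$. Put
$$k_i=\min(r_is_i,|O_i|),\qquad M_i=\lfloor|O_i|/k_i\rfloor,\qquad L'=\sum_ik_i\log M_i,\qquad R=\frac{2\gamma_1\sigma^2L'}{aT}.$$
If $k_i=r_is_i$, then $p_i/(6r_is_i)\le M_i\le p_i/s_i$. Otherwise $M_i=1$ and $p_i/s_i\le3r_i$. Hence
$$0\le L-L'\le\sum_ir_is_i\log(6r_i)=o(L).$$

Fix $k_i$ disjoint blocks of size $M_i$ in $O_i$. Let $S_i$ contain one uniformly chosen index from each block, all choices being independent, and let $S=S_1\times S_2\times S_3$. Let $A^S$ equal $\sqrt{R/(k_1k_2k_3)}$ on $S$ and zero elsewhere.

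The indicator of $S_i$ is a sum of $r_i$ vectors that are $s_i$-sparse. Taking these as the columns of $U_i$, with a constant core, shows that $A^S\in\Theta_m$. Moreover $\vartheta\le\sqrt{\ell R}\to0$. By (13), all the models $(A^S,\Sigma_a)$ eventually lie in $\mathcal P_m$.

We apply Lemma 5 with $A^0=0$, the atoms being the tensors with a single entry $\sqrt{R/(k_1k_2k_3)}$. There are $e^{L'}$ sets $S$, and conditions (i) and (ii) are immediate. For fixed $S$, the intersection $S\cap S'$ takes at most $2^{k_1+k_2+k_3}\le2^d$ values. With $q_i=|S_i\cap S_i'|/k_i$, the overlap is $q=q_1q_2q_3\le\min_iq_i$. Averaging over $S'$ gives
$$\mathbb Ee^{L'q}\le\mathbb E\prod_iM_i^{k_iq_i}=\prod_i(2-1/M_i)^{k_i}\le2^d,$$
which proves (iii). Lemma 5 yields the claim for $\alpha_0\|\cdot\|_F^2$ and $\|\cdot\|_T^2$. The claim for $\|\cdot\|_\Gamma^2$ then follows from (4). ∎

### Proof of Theorem 3

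We keep $O_i$, $\mathcal V$ and $\Sigma_a$. For (a), take $a=\sigma^2$ and $\gamma<\gamma_1<1$. For (b), choose $a$ and $\gamma_1$ as in the previous proof.

Reserve $r_i$ anchor indices in $O_i$, and let the columns of $U_i^0$ be the corresponding coordinate vectors. Set
$$A^0=[\![gG;U_1^0,U_2^0,U_3^0]\!],\qquad M_i=\lfloor(|O_i|-r_i)/(r_is_i)\rfloor.$$
If $M_i\le1$, then $p_i/s_i\le9r_i$, and we leave mode $i$ unperturbed. If $M_i\ge2$, then $p_i/(12r_is_i)\le M_i\le p_i/s_i$. In that case assign to each of the $r_i$ columns $s_i-1$ blocks of $M_i$ non-anchor indices in $O_i$, with all blocks disjoint. Put
$$L'=\sum_{i:M_i\ge2}r_i(s_i-1)\log M_i,\qquad R=\frac{2\gamma_1\sigma^2L'}{aT}.$$
Then $0\le L-L'=O\{d+\sum_i\log(p_i/s_i)\}=o(L)$.

Let $S$ select one uniform index from each block, independently. Let $g_{ij}>0$ be the norm of row $j$ of the mode-$i$ matricization of $G$. Let $W_i\in\mathbb R^{p_i\times r_i}$ have the entry
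$$\frac1{g\,g_{ij}}\sqrt{\frac{R\log M_i}{L'}}$$
at each index selected for column $j$, and zeros elsewhere. Then $\|W_i\|_F^2=O(R/g^2)=o(1)$.

Normalize the columns of $U_i^0+W_i$ to obtain $U_i$. These columns are $s_i$-sparse and have disjoint supports, so they are orthonormal. Also $\|U_i-U_i^0-W_i\|_F=O(R/g^2)$. Set $A^S=[\![gG;U_1,U_2,U_3]\!]$.

To a possible nonzero entry of $W_i$ we associate an atom. It is obtained from $A^0$ by replacing $U_i^0$ with the matrix that contains only that entry. The atoms have disjoint supports, and an atom of mode $i$ has squared norm $R\log M_i/L'$. Thus $\|E_S\|_F^2=R$, and multilinearity gives
$$\|A^S-A^0-E_S\|_F=O(R/g)=o(\sqrt R).$$
All lags active in $A^0$, $A^S$ or $E_{S\cap S'}$ lie in the row support of $U_3$, which has size at most $\ell$. Finally, $L'q(S,S')$ is the sum of $\log M_i$ over the blocks on which $S$ and $S'$ agree. There are at most $d$ blocks, so condition (iii) of Lemma 5 holds as before.

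In (13) we have $\vartheta\le\sqrt{r_3}\,g\|G\|_F+O(\sqrt{\ell R})=O(g)+o(1)$. Hence $\kappa$ is bounded, and if $g\to0$ the models in (b) eventually lie in $\mathcal P_m$. Lemma 5 and (4) give both claims. ∎

## Appendix B: Proofs of Corollary 1 and Proposition 1

### Proof of Corollary 1

The lower bound follows from Theorem 2. For the upper bound, average $\mathcal A^*(z)\mathcal A(z)$ over the unit circle. This shows that $\sum_jA_j^\top A_j$ has operator norm at most $\mu_{\max}\le\sigma^2/\alpha_0$. Its rank is at most $r_2$, so $\|A\|_F^2\le r_2\sigma^2/\alpha_0$.

Project $\hat A$ onto this Frobenius ball, which does not increase the error. Integrating (6) over $u\le D$ bounds the risk by
$$\frac{\sigma^2}{\alpha_0T}\Big\{(2+C\delta)L+Cd\log\frac1\delta+\frac C\delta+Cr_2Te^{-D}\Big\}.$$
Here $r_2Te^{-D}\le Te^{-L}\le1$. Let $T\to\infty$ and then $\delta\to0$. ∎

### Proof of Proposition 1

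Let $v_1,v_2$ be the normalized indicators of two disjoint sets of size $s$. Take $A_1=gv_1v_2^\top$ and $A_j=0$ for $j\ge2$, where $g^2=c_2s\lambda_0$ and $c_2\le1$ is small. Then $y_t=\epsilon_t+A_1\epsilon_{t-1}$ and $\kappa\le(1+g)^4\le16$.

The matrix $Q=T^{-1}\sum_ty_tx_t^\top$ has mean $A$. Apply Lemma 3(i) to tensors with one nonzero entry, viewing the process as a VAR($P+1$). A union bound gives, with the stated probability,
$$\max_{i,j}|Q_{ij}|\le g/s+C\lambda_0.$$

Let $\hat A$ be a SHORR solution, and put $\hat g=\|\hat A\|_F$ and $z=\prod_i\|\hat U_i\|_1$. The entrywise $\ell_1$ norm of $\hat A$ is $\hat gz$. Compare the objective with its value at $G=0$ and coordinate vectors $U_i$. This gives
$$\lambda(z-1)\le2\langle Q,\hat A\rangle\le2\hat gz(g/s+C\lambda_0).$$
Suppose that $\|\hat A-A\|_F\le g/4$. Then $\hat g\le5g/4$ and $3g^2/4\le\langle\hat A,A\rangle\le\hat gzg/s$, so $z\ge3s/5\ge2$. It follows that
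$$\lambda\le5g(g/s+C\lambda_0)\le5(c_2+C\sqrt{c_2})\lambda_0.$$
For small $c_2$ this contradicts $\lambda\ge\lambda_0$. Hence $\|\hat A-A\|_F^2>c_2s\lambda_0/16$. ∎

## Appendix C: Five auxiliary lemmas

**Lemma 1** (Packing bound). *Let $\mathcal C$ be the image, in a Euclidean space, of a polynomial map of degree at most four in $n$ variables, and let $0<h\le1$. Every $h$-separated subset of $\{B/\|B\|:0\ne B\in\mathcal C\}$ has at most $(C/h)^{2n}$ points. So does every $h\rho$-separated subset of the intersection of $\mathcal C$ with a ball of radius $\rho$.*

*Proof.* We combine the random separation argument of Dudley (1978) with the following theorem of Warren (1968): $k\ge n$ real polynomials of degree at most $q$ in $n$ variables have at most $(4eqk/n)^n$ sign patterns in $\{-1,1\}^k$.

Take $M\ge2$ unit vectors that are $h$-separated. A standard Gaussian linear form takes opposite signs on a given pair with probability at least $h/\pi$. By a union bound, there are $k=\max\{n,\lceil2\pi h^{-1}\log M\rceil\}$ linear forms that give the $M$ points distinct strict sign patterns. By Warren's theorem, $v=M^{1/n}$ satisfies
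$$v\le16e(1+2\pi h^{-1}\log v)\le Ch^{-1}\sqrt v.$$
This proves the first claim.

For a ball centered at $B_0$, apply the first claim to the polynomial image $\{((B-B_0)/\rho,1):B\in\mathcal C\}$. For $z,z'$ in the unit ball, the sine of the angle between $(z,1)$ and $(z',1)$ is at least $\|z-z'\|/2$. The normalized points are therefore $h/2$-separated. ∎

**Lemma 2** (Chaining). *Let $H\ge1$, and let $\mathcal C$ be a union of at most $e^H$ sets as in Lemma 1, each with $n\le H$. Let $\phi>0$ satisfy $\phi(au)\le a\phi(u)$ for $a,u\ge1$. Call a unit vector admissible if it lies in the span of two elements of $\mathcal C$.*

*(i) Let $F$ be a random seminorm with $\mathbb P\{F(V)>\phi(u)\}\le Ce^{-u}$ for all admissible $V$ and $u\ge1$. Then $F(B)\le C\phi(H)\|B\|$ on $\mathcal C$ with probability at least $1-Ce^{-H}$.*

*(ii) Let $F$ be a random bilinear form with $\mathbb P\{|F(V,V')|>\phi(u)\}\le Ce^{-u}$ for all admissible $V,V'$ and $u\ge1$. Then $|F(B,B')|\le C\phi(H)\|B\|\|B'\|$ on $\mathcal C\times\mathcal C$ with probability at least $1-Ce^{-H}$.*

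*Proof.* By Lemma 1, the normalized elements of $\mathcal C$ contain $2^{-j}$-nets of size at most $e^{C(j+1)H}$, for $j\ge0$. Telescoping along nearest net points gives
$$B/\|B\|=\sum_{j\ge0}a_jV_j,\qquad 0\le a_j\le3\cdot2^{-j}.$$
Here $V_j$ belongs to a fixed set of at most $e^{C_2(j+1)H}$ admissible vectors.

For (i), take a union bound with $u=(C_2+1)(j+1)H$ at level $j$. For (ii), take $u=(C_2+1)(j+j'+2)H$ at the pair of levels $(j,j')$. The failure probabilities sum to at most $Ce^{-H}$. The conclusions follow because $\sum_j(j+1)2^{-j}<\infty$. ∎

**Lemma 3** (Deviation bounds). *Let Assumptions 1 and 2 hold. Let $B,B'$ be fixed tensors with at most $4\bar\ell$ active lags each and $\|B\|_\Gamma=\|B'\|_\Gamma=1$. Put $\omega=\kappa\bar\ell$, let $I$ be a set of $n$ times, and let $u\ge1$. Each of the following holds with probability at least $1-Ce^{-u}$:*

*(i) $|\langle B,B'\rangle_I-\langle B,B'\rangle_\Gamma|\le CK^2(\sqrt{\omega u/n}+\omega u/n)$;*

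*(ii) $|\sum_{t\in I}\langle\epsilon_t,Bx_t\rangle|\le CK\sigma\sqrt{u(n+K^4\omega u)}$;*

*(iii) $F_k(B)\le CK\{(kT)^{1/4}+\sqrt{\omega u}\}$, for any fixed $k\ge1$.*

*Proof.* Allow $B$ to have $8\bar\ell$ active lags. By polarization, it then suffices to prove (i) for $B'=B$.

Write $Bx_t=\sum_{j\ge1}\Psi_j\xi_{t-j}$, so that $\sum_j\|\Psi_j\|_F^2=1$. The transfer function of this filter is $(\sum_jB_jz^j)\mathcal A(z)^{-1}\Sigma^{1/2}$. On $|z|=1$ its squared operator norm is at most $8\bar\ell\beta\|B\|_F^2\le8\omega$, by (4). Stacking the vectors gives $(Bx_t)_{t\in I}=W\xi$, with $\|W\|_{\rm op}^2\le8\omega$ and $\|W\|_F^2=n$. Hence $Q=W^\top W$, with $N\times N$ blocks $Q_{ij}$, satisfies
$$\|Q\|_{\rm op}\le8\omega,\qquad\|Q\|_F^2\le8\omega n,\qquad{\rm tr}\,Q_{ii}\le1,\qquad\sum_i{\rm tr}\,Q_{ii}\le n.$$
These bounds survive the deletion of columns of $W$. We may therefore work with finitely many $\xi_i$ and pass to the limit. The stacked vector $\xi$ obeys the moment generating function bound in Assumption 2.

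(i) The variables $\xi_i^\top Q_{ii}\xi_i$ are independent. Diagonalizing $Q_{ii}$ shows that their sub-exponential norms are at most $CK^2{\rm tr}\,Q_{ii}$. By Bernstein's inequality, their sum is within $CK^2(\sqrt{nu}+u)$ of its mean with probability at least $1-2e^{-u}$.

The off-diagonal sum equals $4\mathbb E_\Lambda[\xi_\Lambda^\top Q^\Lambda\xi_{\Lambda^c}]$. Here $\Lambda$ is a uniformly random set of time indices, and $Q^\Lambda$ is the submatrix with rows in $\Lambda$ and columns outside it. For fixed $\Lambda$ the two vectors are independent. With $Z$ standard Gaussian, two applications of Assumption 2 give
$$\mathbb Ee^{4\lambda\xi_\Lambda^\top Q^\Lambda\xi_{\Lambda^c}}\le\mathbb Ee^{4\lambda KZ^\top Q^\Lambda\xi_{\Lambda^c}}\le\mathbb Ee^{8\lambda^2K^4\|Z^\top Q^\Lambda\|^2}\le e^{C\lambda^2K^4\omega n}$$
for $|\lambda|\le c/(K^2\omega)$. Jensen's and Chernoff's inequalities then bound the absolute value of the off-diagonal sum by $CK^2(\sqrt{\omega nu}+\omega u)$ with probability at least $1-2e^{-u}$.

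(ii) For predictable vectors $v_t$ and fixed $\lambda\in\mathbb R$, successive conditioning gives
$$\mathbb E\exp\Big\{\lambda\sum_t\langle\epsilon_t,v_t\rangle-\frac{\lambda^2K^2\sigma^2}2\sum_t\|v_t\|^2\Big\}\le1. \tag{14}$$
Hence, for fixed $v>0$,
$$\mathbb P\Big\{\Big|\sum_t\langle\epsilon_t,v_t\rangle\Big|>K\sigma\sqrt{2vu},\ \ \sum_t\|v_t\|^2\le v\Big\}\le2e^{-u}.$$
Take $v_t=Bx_t$ and $v=C(n+K^4\omega u)$, and use (i).

(iii) We use Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). For a bounded symmetric set $\mathcal U$ and a standard Gaussian vector $Z$, it states that with probability at least $1-2e^{-u}$,
$$\sup_{v\in\mathcal U}v^\top\xi\le CK\Big(\mathbb E\sup_{v\in\mathcal U}v^\top Z+\sqrt u\sup_{v\in\mathcal U}\|v\|\Big).$$
The variable $F_k(B)$ is such a supremum, with $\sup\|v\|\le\sqrt{8\omega}$. Also $F_k(B)^4\le k\sum_{t=1}^T\|Bx_t\|^4$. When $\xi$ is replaced by $Z$, each term of this sum has mean at most 3. The Gaussian expectation is therefore at most $(3kT)^{1/4}$. ∎

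The next lemma is a high-probability martingale version of the mirror averaging bound of Juditsky et al. (2008).

**Lemma 4** (Aggregation bound). *Under Assumptions 1 and 2, let $\theta_t=(A-\tilde A)x_t$, and let $B^*$ be a dictionary element determined by the data up to time $n_0$. For $u>0$, with probability at least $1-3e^{-u}$,*
$$(1-2\delta)\sum_{t\in I_1}\|\hat f_t-\theta_t\|^2\le(1+\delta)\Big\{\sum_{t\in I_1}\|f_t(B^*)-\theta_t\|^2+2\sigma^2\log\frac1{\pi(B^*)}\Big\}+\frac{CK^2\sigma^2u}\delta.$$

*Proof.* Put $\psi_t(v)=\langle\epsilon_t,v\rangle-\|v\|^2/2$. For fixed $h$ with $\|h\|\le2b$, the variable $X=\eta\langle\epsilon_t,h\rangle$ is sub-Gaussian with parameter $\tau=K\eta\sigma\|h\|\le2c_1\delta/K^2$. For small $c_1$, Taylor's formula gives
$$\mathbb Ee^X\le1+\tfrac12\mathbb EX^2+\tfrac16\mathbb E|X|^3e^{|X|}\le1+\tfrac12\eta^2\sigma^2\|h\|^2+C\tau^3\le1+\tfrac12(1+\delta)\eta^2\sigma^2\|h\|^2.$$
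The last expression is $1+\eta\|h\|^2/2$. Hence $\mathbb Ee^{\eta\psi_t(h)}\le1$.

Define the predictable vectors
$$e_t=\hat f_t-\theta_t,\qquad e_t^*=f_t(B^*)-\theta_t,\qquad h_t(B)=f_t(B)-\hat f_t,$$
and the potential
$$\Omega_t=\sum_B\pi(B)\exp\Big\{\eta\sum_{n_0<j\le t}\psi_j(f_j(B)-\theta_j)\Big\}.$$
Since $y_j-\tilde Ax_j=\theta_j+\epsilon_j$, the weights $w_t(B)$ are proportional to the summands of $\Omega_{t-1}$. Thus $\Omega_t/\Omega_{t-1}=e^{\eta\psi_t(e_t)}R_t$, where
$$R_t=\sum_Bw_t(B)\exp\{\eta\psi_t(h_t(B))-\eta\langle e_t,h_t(B)\rangle\}.$$

Under $w_t$, the variable $\langle e_t,h_t(B)\rangle$ has mean zero and a range of length at most $2b\|e_t\|$. By the first paragraph and Hoeffding's lemma, the conditional mean of $R_t$ given the past is at most
$$\exp(\eta^2b^2\|e_t\|^2/2)\le\exp(\eta\delta\|e_t\|^2/2).$$
Markov's inequality then gives, with probability at least $1-e^{-u}$,
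$$\sum_t\log R_t\le\frac{\eta\delta}2\sum_t\|e_t\|^2+u.$$
By (14) with $\lambda=\pm\delta/(K^2\sigma^2)$, with probability at least $1-2e^{-u}$,
$$\sum_t\psi_t(e_t)\le-\frac{1-\delta}2\sum_t\|e_t\|^2+\frac{K^2\sigma^2u}\delta,\qquad\sum_t\psi_t(e_t^*)\ge-\frac{1+\delta}2\sum_t\|e_t^*\|^2-\frac{K^2\sigma^2u}\delta.$$
Finally, $\Omega_{n_0}\le1$, so
$$\log\pi(B^*)+\eta\sum_t\psi_t(e_t^*)\le\log\Omega_T\le\eta\sum_t\psi_t(e_t)+\sum_t\log R_t.$$
Substitute the three bounds and multiply by $2/\eta$. ∎

The last lemma is an impossibility result of the all-or-nothing type studied by Reeves et al. (2019) and Niles-Weed and Zadik (2020). Its proof separates the part shared by two candidates, as in the analysis of superposition codes by Joseph and Barron (2012). The space $\mathcal V$ and the matrix $\Sigma_a$ are defined in the proof of Theorem 2.

**Lemma 5** (Lower bound). *Let Assumption 3 hold. Fix $a\in(0,\sigma^2]$ and $\gamma_1\in(0,1)$, let $L'/L\to1$, and put $R=2\gamma_1\sigma^2L'/(aT)$. Let the atoms $E_\iota\in\mathcal V$ be mutually orthogonal, and write*
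$$E_S=\sum_{\iota\in S}E_\iota,\qquad q(S,S')=\|E_{S\cap S'}\|_F^2/R.$$
*Let $\mathcal S$ be a family of at most $e^L$ index sets, and let $A^0,A^S\in\mathcal V$. Suppose that, uniformly in $S\in\mathcal S$:*

*(i) $\|E_S\|_F^2=R$ and $\|A^S-A^0-E_S\|_F^2=o(R)$;*

*(ii) $A^S-A^0$ and every $E_{S\cap S'}$ have at most $\ell$ active lags;*

*(iii) as $S'$ ranges over $\mathcal S$, the set $S\cap S'$ takes at most $2^d$ values, and the average of $e^{L'q(S,S')}$ is at most $2^d$.*

*Draw $S$ uniformly from $\mathcal S$, and generate the data from the Gaussian model $(A^S,\Sigma_a)$. Then, for every $0<\gamma<\gamma_1$ and every sequence of estimators,*
$$\mathbb P\big[\min\{a\|\hat A-A^S\|_F^2,\ \|\hat A-A^S\|_T^2\}\le2\gamma\sigma^2L/T\big]\to0.$$

*Proof.* *Reduction to a Gaussian shift.* The coordinates of $y_t$ in $O_2$ form a white noise $\mathcal X$ of variance $a$. It is independent of $S$ and of the innovations in $O_1$. We reveal $\mathcal X$ at all times, which can only help the estimator.

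For $B\in\mathcal V$, let $X(B)$ stack the $O_1$ coordinates of $\sigma^{-1}Bx_t$ over $1-P\le t\le T$. It is a function of $\mathcal X$. Given $\mathcal X$, the remaining data are equivalent to
$$Y=\mu_S+Z,\qquad\mu_S=X(A^S-A^0),$$
with $Z$ an independent standard Gaussian vector.

Apply Lemma 3(i) to the model $(0,\Sigma_a)$, in which $\langle\cdot,\cdot\rangle_\Gamma$ is $a$ times the Frobenius inner product on $\mathcal V$. Take $u=5L$ and a union bound over all pairs among the tensors $A^S-A^0$ and $E_{S\cap S'}$. Write $q=q(S,S')$ and $v=X(E_{S\cap S'})$. Since $\ell L/T\to0$ and $P/T\to0$, there is an event depending only on $\mathcal X$, of probability tending to one, on which uniformly in $S,S'$,
$$\langle\mu_S,\mu_{S'}\rangle,\quad\langle\mu_{S'},v\rangle,\quad\|v\|^2\quad\text{all equal}\quad2\gamma_1qL'+o(L), \tag{15}$$
$$\|A^S-A^{S'}\|_T^2,\quad a\|A^S-A^{S'}\|_F^2\quad\text{both equal}\quad2aR\{1-q+o(1)\}. \tag{16}$$
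We condition on a value of $\mathcal X$ in this event.

*A posterior draw has negligible overlap with the truth.* The posterior is proportional to
$$\Lambda(S')=\exp\{\langle Y,\mu_{S'}\rangle-\|\mu_{S'}\|^2/2\}.$$
Let $\mathbb E'$ denote the average over $S'\in\mathcal S$. The quantity $\mathbb E'\Lambda(S')$ is the density of $Y$ with respect to the standard Gaussian law. It is therefore at least $e^{-\sqrt L}$ with probability at least $1-e^{-\sqrt L}$.

Next, define $\Lambda_0(S')=\exp\{\langle Z,\mu_{S'}-v\rangle-\|\mu_{S'}-v\|^2/2\}$, which has mean one for given $S$ and $S'$. Expanding the square gives
$$\log\frac{\Lambda(S')}{\Lambda_0(S')}=\langle Z,v\rangle+\langle\mu_S,\mu_{S'}\rangle-\langle\mu_{S'},v\rangle+\tfrac12\|v\|^2.$$
Given $S$, the vector $v$ takes at most $2^d$ values, each with squared norm $O(L)$. Hence $\max_{S'}|\langle Z,v\rangle|=O_p(\sqrt{dL})=o_p(L)$. By (15), the last display equals $\gamma_1qL'+o_p(L)$ uniformly in $S'$. For fixed $q_0>0$ it follows that
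$$\mathbb E'[\Lambda(S')1(q\ge q_0)]\le e^{-(1-\gamma_1)q_0L'+o_p(L)}\ \mathbb E'[\Lambda_0(S')e^{qL'}].$$
By (iii), the last factor has mean at most $2^d=e^{o(L)}$. Markov's inequality and the bound on $\mathbb E'\Lambda(S')$ show that the posterior probability of $\{q\ge q_0\}$ tends to zero in probability.

*Conclusion.* Fix an integer $k$ with $(1-1/k)\gamma_1>\gamma$, and draw $S^1,\dots,S^k$ independently from the posterior. Each pair has the same joint law with the data as the truth and one posterior draw. Thus all their overlaps are $o_p(1)$.

Let $|\cdot|^2$ denote either $a\|\cdot\|_F^2$ or $\|\cdot\|_T^2$. Both are positive semidefinite quadratic forms determined by the data. By (16),
$$\max_i|\hat A-A^{S^i}|^2\ge\frac1{k^2}\sum_{i<j}|A^{S^i}-A^{S^j}|^2=\{1-1/k+o_p(1)\}\,aR.$$
The right side exceeds $2\gamma\sigma^2L/T$ with probability tending to one. Let $\hat p$ be the posterior probability that $|\hat A-A^S|^2\le2\gamma\sigma^2L/T$. We have shown that $\mathbb E\hat p^k\to0$. Jensen's inequality gives $\mathbb E\hat p\to0$, and a union bound over the two losses completes the proof. ∎
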